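# A Sharp Regression-Error Threshold for Small-Step Boosting of Bandit Policies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Policy boosting repeatedly fits the functional policy gradient with a regression learner. The convergence analysis of PolicyBoost takes this fit to be exact. We determine how far that assumption can be relaxed for one-step tasks with $n$ actions, one rewarded action per state, and a uniform initial policy. The learner may return any fit with relative squared error at most $\theta$, all actions weighted equally.

As $n\to\infty$ and the learning rate tends to zero, there is a sharp threshold at $\theta^*=\ln n\,(\ln\ln n)^2/n$, whatever the number of states. Below it, every run attains reward $1-o(1)$. Above it, some run on a countable state space has reward $o(1)$ forever. For fixed $\theta$, the worst limiting reward is asymptotically $\frac{1+\gamma}{1-\gamma}$ times that of random guessing, where $\gamma=\sqrt{1-\theta}$. On $N$ equally likely states, with any fixed $\theta>0$ and a large constant number of actions, reaching reward $1/2$ can take $\exp\exp(\Omega(\sqrt N))$ rounds.

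**Keywords:** Policy gradient, boosting, inexact gradient, lower bound

## 1. INTRODUCTION

In supervised learning, boosting turns a mediocre learner into an accurate one. NPPG [6] and PolicyBoost [11] bring the method to reinforcement learning. They represent a softmax policy by an additive model, and train each new component to fit the functional gradient of the reward.

Yu et al. [11] give an on-sample convergence bound for PolicyBoost that is linear in the sample size. Their analysis adds the gradient itself to the model, whereas their algorithm adds a regression fit of it. A boosting theorem would extend the bound to learners that explain a fixed share, say 99%, of every target.

We show that this extension is false, and we find the accuracy that is needed. We work with one-step tasks having $n$ actions and one rewarded action per state. Learning starts from the uniform policy, and the learner is a worst-case one with relative squared error $\theta$. In the first two results, $n\to\infty$ and the learning rate tends to zero. The theorems also cover all rates up to 1, with a loss of constant factors.

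- **Threshold.** The worst limiting reward, over finite or countable state spaces, falls from $1-o(1)$ to $o(1)$ as $\theta$ crosses $\theta^*=\ln n(\ln\ln n)^2/n$. The leading constant is 1 (Theorems 1 and 2).
- **Limiting reward.** For $(1+\epsilon)\theta^*\le\theta\le1-\epsilon$ and $\gamma=\sqrt{1-\theta}$, this worst reward is asymptotic to
$$\frac{1+\gamma}{1-\gamma}\cdot\frac1{n(1-\theta^*/\theta)}$$
(Theorem 2). Thus a learner with $R^2\ge0.99$ in every round guarantees only about $398/n$, even after infinitely many rounds.
- **Finite samples.** For any fixed $\theta>0$ and a large constant $n$, the time to reach reward $1/2$ can be doubly exponential in the square root of the sample size (Theorem 3). This also holds for the update of [11], on samples that satisfy the hypothesis of its convergence theorem (Corollary 1).

The failure is a chain reaction. A state that is about to be learned has a large gradient, which permits large errors elsewhere. The learner uses these errors to bring the next few states forward and to push all the others back.

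Section 2 gives the model and earlier work, Section 3 proves the results, Section 4 makes two comparisons, and Section 5 concludes.

## 2. BACKGROUND

### 2.1 Boosting a Softmax Policy

An *instance* consists of a finite or countable state space with a probability distribution, and $n\ge2$ actions. We call probabilities of states *masses* and write $E$ for the mean over states. At state $s$, one action $a^*(s)$ has reward 1 and the others have reward 0.

A potential $\Psi_t(s)\in\mathbb R^n$ defines the policy $\pi_t(a|s)\propto e^{\Psi_t(s,a)}$. Put $p_t(s)=\pi_t(a^*(s)|s)$. The expected reward and its functional gradient are
$$\rho_t=E\,p_t,\qquad g_t(s)=p_t(s)\big(\mathbf 1_{a^*(s)}-\pi_t(\cdot|s)\big).$$
Let $|\cdot|$ be the Euclidean norm and $\|h\|^2=E|h(s)|^2$. For $\theta\in(0,1)$, a *$\theta$-run* with learning rate $\eta\in(0,1]$ is any sequence with
$$\Psi_0=0,\qquad \Psi_{t+1}=\Psi_t+\eta h_t,\qquad \|h_t-g_t\|^2\le\theta\|g_t\|^2. \tag{1}$$
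The target $g_t$ has mean zero, so the last condition says that $R^2\ge1-\theta$. We write $e_t=h_t-g_t$ and
$$\gamma=\sqrt{1-\theta},\qquad \Lambda=\frac{1+\gamma}{1-\gamma},\qquad \lambda=1-\frac\eta2,\qquad \theta^*=\frac{\ln n\,(\ln\ln n)^2}{n}.$$
Lemma 1 shows that $\rho_t$ increases to a limit $\rho_\infty$. Let $W(n,\theta,\eta)$ be the infimum of $\rho_\infty$ over all instances and all $\theta$-runs.

### 2.2 Boosting with Inexact Gradients

Condition (1) is the least-squares form of the edge condition of Grubb and Bagnell [5]. For smooth, strongly convex losses, they prove convergence with any positive edge $\gamma$. Csillag et al. [3] use a relative error bound to obtain convergence to stationary points, and to global minimizers under a further condition on the loss.

The closest positive result for policies is by London et al. [8]. The regression step of their algorithm BOPL uses the target and norm above when each state is logged with its rewarded action at equal propensity. They bound the excess risk in terms of the sum of squared ensemble weights. That bound does not determine what a given relative accuracy achieves.

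The closest negative result we know is by Duffy and Helmbold [4]. They show that descent on certain potentials, including a sigmoidal one, does not boost binary classifiers. So a qualitative failure of boosting for sigmoidal objectives is known. However, with two actions and small $\theta$, only $O(\theta)$ of the reward can be lost (Lemma 1). The nearly total loss proved here requires many actions.

For exact gradients, Mei et al. [9] give convergence rates, Li et al. [7] give exponential lower bounds in long-horizon problems, and Aouali [2] studies plateaus with many actions. Osband [10] reports poor performance of exact policy gradient in classification and explains it by myopic use of a finite training budget. In our examples all states start alike, and exact gradients solve them together in about $n/\eta$ rounds.

### 2.3 The PolicyBoost Analysis

For a sample of $m$ trajectories $\tau_i$, put $c(a,s')=P(s'|s,a)\sum_{i:\,s'\in\tau_i}R(\tau_i)$. Section 3.2 of [11] adds $(\eta/m)G$ to the potential, where
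$$G(s,a)=\pi(a|s)\big(1-\pi(a|s)\big)\sum_{s'}\frac{c(a,s')}{\sum_bP(s'|s,b)\pi(b|s)}. \tag{2}$$
It assumes an *observed best action* $a^*$, with $c(a^*,s')\ge c(a,s')$ for all $a,s'$. The margin is $\delta=\min_{a\ne a^*}\sum_{s'}(c(a^*,s')-c(a,s'))$. Theorem 1 of [11] states that $\pi(a^*|s)\ge1-\varepsilon$ within $O(m\ln n/(\eta\varepsilon\delta))$ rounds, for $\varepsilon\le1/n$.

Formula (2) keeps only the diagonal of the softmax Jacobian. Our theorems concern the full gradient $g$, and Corollary 1 returns to (2).

## 3. THE ERROR THRESHOLD

Unless stated otherwise, limits are taken as $n\to\infty$, and $\theta$ and $\eta$ may depend on $n$. All estimates are uniform over instances and runs. Auxiliary letters are local to each proof.

### 3.1 Functional Gradient with Errors

Call $x=\ln\frac p{1-p}$ the *position* of a state. Let $\sigma(x)=1/(1+e^{-x})$ and $f=\sigma'$, so that $f(x)=p(1-p)$. The function $f$ increases on $(-\infty,0]$, and
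$$\tfrac14e^{-|x|}\le f(x)\le\min\{\tfrac14,e^{-|x|}\},\qquad |f'|\le f,\qquad f(x)\le|g|\le\sqrt2f(x).$$
As a function of $\Psi(s)$, the probability $p$ has Hessian
$$p\big[(\mathbf 1_{a^*}-\pi)(\mathbf 1_{a^*}-\pi)^\top-(\operatorname{diag}\pi-\pi\pi^\top)\big].$$
Therefore
$$-\tfrac p2I\preceq\nabla^2p\preceq2pI. \tag{3}$$
An exact step raises the potential of $a^*$ by $\eta f(x)$ and lowers the others. Both $x$ and $\ln p$ are $\sqrt2$-Lipschitz in $\Psi(s)$. Hence
$$x_{t+1}\ge x_t+\eta f(x_t)-\sqrt2\,\eta|e_t|. \tag{4}$$

We first show that every run multiplies the odds of success by at least $\lambda^2\Lambda$.

**Lemma 1.** *Every $\theta$-run satisfies*
$$\rho_{t+1}-\rho_t\ge\eta\lambda(1-\sqrt\theta)\|g_t\|^2. \tag{5}$$
*If at some round a set of mass $M$ has $p\ge p_0$, where $0<p_0<1$, then*
$$\rho_\infty\ge M\,\frac{\lambda^2\Lambda p_0}{\lambda^2\Lambda p_0+1-p_0}. \tag{6}$$

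**Proof.** Let $\Delta=p_{t+1}-p_t$. By (3),
$$\Delta\ge\eta\langle g_t,h_t\rangle-\eta^2|h_t|^2/4$$
at every state. Condition (1) gives $\|h_t\|^2\le2E\langle g_t,h_t\rangle$ and $E\langle g_t,h_t\rangle\ge(1-\sqrt\theta)\|g_t\|^2$. This proves (5).

For $w>0$, the same bound on $\Delta$ gives
$$\frac{2w\Delta}\eta-\big(\theta|g_t|^2-|e_t|^2\big)\ge\gamma^2|g_t|^2+2(w-1)\langle g_t,h_t\rangle+\Big(1-\frac{w\eta}2\Big)|h_t|^2.$$
The right side is nonnegative when $(w-1)^2\le\gamma^2(1-w\eta/2)$. This holds for $w\in[w_-,w_+]$, where $w_\pm=b\pm\sqrt{b^2-\theta}$ and $b=1-\gamma^2\eta/4$. Since $b\ge\lambda$ and $b^2-\theta\ge\lambda^2\gamma^2$, we have
$$w_+/w_-=w_+^2/\theta\ge\lambda^2\Lambda.$$

Let $F$ be continuous with $F(0)=0$, slope $w_+$ on $[0,p_0]$, and slope $w_-$ on $[p_0,1]$. At each state, $F(p_{t+1})-F(p_t)=w\Delta$ for some $w\in[w_-,w_+]$. By (1), $EF(p_t)$ is therefore nondecreasing.

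By (5), $\|g_t\|\to0$, so $E[p_t(1-p_t)]\to0$. Since $|F(p)-F(1)p|$ is at most a constant times $p(1-p)$, we get $EF(p_t)\to F(1)\rho_\infty$. Thus $\rho_\infty\ge MF(p_0)/F(1)$, which gives (6). ■

Next we describe motion without errors. Put $v(s)=\mathbf 1_{a^*}-\frac1{n-1}\sum_{a\ne a^*}\mathbf 1_a$. When the unrewarded actions have equal potentials, $g=f(x)v$. Adding $uv$ to the potential preserves this equality and adds $un/(n-1)$ to the position.

For $\tau\in(0,2]$, the map $x\mapsto x+\tau f(x)$ is an increasing bijection of $\mathbb R$. Let $(z_k)_{k\in\mathbb Z}$ be its orbit through the initial position, indexed so that
$$z_0\le0<z_1,\qquad z_{-K}=-\ln(n-1).$$

**Lemma 2.** *Uniformly in $n$ and $\tau$, as $k\tau\to\infty$,*
$$e^{z_{-k}}\sim\sigma(z_{-k})\sim f(z_{-k})\sim\frac1{k\tau},\qquad \tau\sum_{|i|\le k}f(z_i)^2\ge1-\frac\tau4-o(1).$$
*Moreover, $K\tau\sim n$.*

**Proof.** For $k\ge0$, put $w_k=e^{-z_{-k}}\ge1$. Then $w_0\le e^{1/2}$ and
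$$w_k-w_{k-1}=w_k\big(1-e^{-\tau w_k/(1+w_k)^2}\big).$$
This increment lies in $[\tau/8,\tau]$ and equals $\tau(1-O(1/w_k))$. Summing gives $w_k=k\tau+O(\ln(2+k\tau))$, which proves the first and last claims.

Since $|f'|\le f$, we have $\sigma(z_{i+1})-\sigma(z_i)\le e^{\tau/4}\tau f(z_i)^2$. Sum over $|i|\le k$. The left side tends to 1, because $f$ is bounded below on compact sets. ■

The exact run, whose quantities we mark with a bar, has $\bar x_t=z_{t-K}$ with $\tau=\eta n/(n-1)$. It reaches reward $1/2$ after $(1+o(1))n/\eta$ rounds.

### 3.2 Convergence Below the Threshold

Errors must be paid for by gains in reward, by (5). Early in the run, large gains come only from states that earlier errors have moved far. The next lemma bounds the speed of this feedback.

**Lemma 3.** *Suppose that $\theta\to0$, $\bar p_T=O(\ln^2n/n)$, and*
$$\limsup\frac{\eta T\theta}{\lambda n\theta^*}<1.$$
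*Then every $\theta$-run has $p_T\ge(1-o(1))\bar p_T$ outside a set of mass $o(1)$.*

**Proof.** Put $D=\ln\ln n-2\ln\ln\ln n$ and $r=\eta\theta/(c^2\lambda D^2)$. By hypothesis, we can fix $c<1$ and $\epsilon>0$ such that $rT\le(1-\epsilon)\ln n$ for large $n$.

Let $y_t=|\Psi_t-\bar\Psi_t|$. A state has *escaped* by round $t$ if $y_i\ge D$ for some $i\le t$. Let $M_t$ be the escaped mass, and let
$$Y_t=D^{-2}E[y_t^2;\ \text{not escaped by round }t].$$

The function $\ln p$ is concave, and its gradient at $\bar\Psi_t$ has norm $(1-\bar p_t)\sqrt{n/(n-1)}\le1$. So $p\le\bar p_te^D$ within distance $D$ of $\bar\Psi_t$. By (3), a state that has not escaped satisfies
$$y_{t+1}\le(1+2\eta\bar p_te^D)y_t+\eta|e_t|.$$
Square this using $(a+b)^2\le(1+r)a^2+(1+1/r)b^2$, and put $A_t=(1+r)(1+2\eta\bar p_te^D)^2$. By (1) and (5), for large $n$,
$$\begin{aligned}M_{t+1}+Y_{t+1}&\le M_t+A_tY_t+\big(\eta\theta/D^2+c^2\lambda\big)\eta\|g_t\|^2\\&\le M_t+A_tY_t+c(\rho_{t+1}-\rho_t).\end{aligned}$$

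Let $\omega=\bar p_Te^D=O(\ln^3n/n)$ and $Z_t=M_t+Y_t-c\rho_t+\omega$. For $t\le T$ we have $\rho_t\le M_t+\omega$. Hence $Z_t\ge Y_t+(1-c)M_t$, and the last display gives $Z_{t+1}\le A_tZ_t$.

By (4), $\sum_{t<T}\eta\bar p_t\le2(\bar x_T-\bar x_0)=O(\ln\ln n)$. Since $e^D=\ln n/(\ln\ln n)^2$,
$$Z_T\le\omega\exp\big(rT+O(\ln n/\ln\ln n)\big)\le n^{-\epsilon+o(1)}.$$
Markov's inequality gives $y_T=o(1)$ outside mass $o(1)$. The claim follows because $\ln p$ is Lipschitz. ■

**Theorem 1.** *Suppose that $\limsup\theta/(\lambda\theta^*)<1$. There is $t_0=(1+o(1))n/\eta$ such that every $\theta$-run on every instance has $\rho_t\ge1-o(1)$ for all $t\ge t_0$.*

**Proof.** Let $U=n/\ln^2n$, and let $T$ be the first round with $\bar p_T\ge1/U$. Then $\bar p_T\le2/U$, and $\eta T\sim n$ by Lemma 2. Lemma 3 gives $x_T\ge-\ln U-1$ outside mass $o(1)$.

Let $B=\lceil CU/\eta\rceil$ for a large absolute constant $C$, and put $d_t=\sqrt2\eta\sum_{T\le i<t}|e_i|$. By Cauchy–Schwarz and (5),
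$$E\,d_{T+B}\le\Big(2\theta\eta B\sum_t\eta\|g_t\|^2\Big)^{1/2}=O(\sqrt{\theta U})=o(1).$$
So, outside mass $o(1)$, we also have $d_{T+B}\le1$.

At a state with both properties, (4) shows that $\tilde x_t=x_t+d_t$ satisfies $\tilde x_{t+1}\ge\tilde x_t+\eta f(\tilde x_t)/3$ for $T\le t<T+B$. It therefore spends $O(e^{|k|}/\eta)$ rounds in $[k,k+1)$, and passes $\ln U$ within $B$ rounds. Thus $\rho_{T+B}\ge1-o(1)$, and (5) preserves this afterwards. ■

Below the threshold, every learner reaches reward $1-o(1)$ as fast as the exact gradient, to first order.

### 3.3 Collapse Above the Threshold

The following rough calculation motivates the construction. Measure time in units of $1/\eta$ rounds. A state that crosses from $p\approx0$ to $p\approx1$ permits a time-integrated squared error of about $\theta$. Pushing another state a distance $D$ in time $\ell$ costs about $D^2/\ell$. So the crossing mass can grow exponentially at rate $\theta/D^2$. The required distance is $D\approx\ln\ln n$, and the mass must grow by a factor of about $n$ before time $n$. This suggests the condition $\theta n/D^2>\ln n$.

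**Theorem 2.** *Let $q=\theta^*/\theta$. Suppose that $\limsup\theta<1$ and $\limsup(q-\lambda)<0$. Then*
$$(1-o(1))\frac{\lambda^2\Lambda}{n(1-\lambda q)}\ \le\ W(n,\theta,\eta)\ \le\ (1+o(1))\frac{\Lambda}{n(\lambda-q)}.$$
*In particular, $W\to0$. If also $\eta\to0$, then $W\sim\Lambda/(n(1-q))$.*

**Proof.** By passing to subsequences, we may assume that $q$ and $\lambda$ converge. We use the same letters for their limits. Note that $\Lambda\le4/\theta=o(n)$.

*Lower bound.* If $q=0$, apply (6) at round 0 with $p_0=1/n$. Otherwise fix $0<u<\lambda q$ and put $T=\lfloor un/\eta\rfloor$. Lemma 2 gives $\bar p_T\sim1/((1-u)n)$. Lemma 3 and (6) then give
$$\rho_\infty\ge(1-o(1))\frac{\lambda^2\Lambda}{(1-u)n}.$$
Let $u\uparrow\lambda q$.

The upper bound is a construction in five steps.

*Step 1: the error budget.* The learner returns $h_t(s)=\gamma u_t(s)v(s)$ for scalars $u_t(s)$. Then $x_{t+1}=x_t+\tau u_t$, where $\tau=\gamma\eta n/(n-1)\le2\eta$. We use the orbit $(z_k)$ for this $\tau$.

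Put $\kappa=2(1-\gamma)/\gamma$. Then $\theta\le\kappa=O(1)$ and $\kappa\Lambda=4+\kappa$. Expanding the square shows that (1) is equivalent to
$$E\big[(u-f)^2-\kappa uf\big]\le0,\qquad f=f(x_t). \tag{7}$$
Call the bracket the *cost* of a state. We use three kinds of move.

- A *free* move has $u=f$ and cost $-\kappa f^2$. We call $\kappa f^2$ its *income*.
- A *push* has $f\le u\le f+b$ and costs at most $b^2$.
- A *hold* has $-f\le u\le0$ and costs at most $\kappa\Lambda f^2$.

A state with *target* $j$ is *on schedule* at round $t$ if $x_t=z_{t-j}$. For $j<K$ and allowances $b_t\ge0$, the *catch-up rule* is
$$x_{t+1}=\min\{x_t+\tau f(x_t)+\tau b_t,\ z_{t+1-j}\}.$$
It pushes by at most $b_t$ until the state is on schedule, and moves it freely afterwards. The state is on schedule from round $t_0\le j$ onward if
$$\tau\sum_{t<t_0}b_t\ge z_{t_0-j}-z_{t_0-K}. \tag{8}$$
Indeed, $z_{t-K}\le x_t\le0$ for $t\le j$, and $f$ increases on this range. So each full push increases $x_t-z_{t-K}$ by at least $\tau b_t$.

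*Step 2: parameters.* Fix $\xi$ with $q<\xi<\lambda$, and put
$$D=\ln(\kappa n),\quad r=\frac{\xi\kappa\tau}{D^2},\quad T=\Big\lceil\frac{\ln n}r\Big\rceil,\quad J=\Big\lceil\frac{\ln D}r\Big\rceil,\quad L=\Big\lceil\frac D{\kappa\tau}\Big\rceil,$$
$$H=K-T,\qquad \varphi_t=\frac{e^{r(t-T)}}{nD^3}.$$
We have $D\to\infty$ and
$$\frac{\tau T}n=\frac{\ln n\,\ln^2(\kappa n)}{\xi\kappa n}+o(1)\to\frac q\xi.$$
For $q>0$, this follows from $\kappa\sim\theta$ and $D\sim\ln\ln n$. For $q=0$, it follows from $\kappa\ge\theta$, since $(\ln^2y)/y$ eventually decreases.

Consequently $\tau H\sim(1-q/\xi)n$. Also $rL=O(1/D)$, $\tau L\to\infty$ and $L=o(H)$. For large $n$, we have $L\le J$ and $J+L\le T$. By Lemma 2,
$$\tau\sum_{|k|\le L}f(z_k)^2\ge\lambda-o(1). \tag{9}$$

*Step 3: states and paths.* There are three kinds of state.

The *bulk* is one state carrying all mass not assigned below. Its position is $z_{-H-|t-T|}$. Thus it moves freely before round $T$ and then retraces its orbit backward. Each backward move is a hold, because $f$ increases on the negative axis.

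There is a *starter* for each target $j$ with $J\le j\le T+4L$. It has mass $\tau\varphi_j$ and uses the catch-up rule, with $b_t=(Dr/\tau)e^{-r(j-t)}$ for $t<j-L$ and $b_t=0$ afterwards. Its total allowance satisfies
$$\tau\sum_tb_t\ge D\big(e^{-r(L+1)}-e^{-rj}\big)\ge D-O(1).$$
At $t_0=j-L$, the right side of (8) is at most $z_{-L}+\ln n\le D-\ln D+o(1)$. So this starter is on schedule from round $j-L$.

There is a *carrier* for each integer $i\ge L$. It has target $T+i$ and mass
$$\nu_i=\frac{\Lambda}{\xi\tau(H+i)^2}.$$

- If $i<H$, put $d_i=z_{-i}-z_{-H}$, which is at most $\ln(H/i)+1$ by Lemma 2. Use the catch-up rule with $b_t=2d_i(r/\tau)e^{-r(T-t)}$ for $t<T$ and $b_t=0$ afterwards. By (8), the carrier is on schedule from round $T$.
- If $i\ge H$, its position is the larger of the bulk's position and $z_{t-T-i}$. It follows the bulk until it meets its schedule, and every move is free or a hold.

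In both cases, carrier $i$ is on schedule and moves freely whenever $t\ge T$ and $|t-T-i|\le L$.

The starters have total mass $O(\tau/(rnD^3))=O(1/(\kappa nD))=o(\Lambda/n)$. The carriers have total mass at most $\Lambda/(\xi\tau H)$. The mass outside the bulk is therefore at most
$$(1+o(1))\frac\Lambda{n(\xi-q)}=o(1). \tag{10}$$

*Step 4: costs.* At round $t$, pushing the starters costs at most
$$\sum_{j>t}\tau\varphi_j\Big(\frac{Dr}\tau\Big)^2e^{-2r(j-t)}\le\frac{D^2r}\tau\varphi_t=\xi\kappa\varphi_t.$$
Since $\sum_{1\le i<H}(\ln(H/i)+1)^2=O(H)$, we have $\sum_{L\le i<H}\nu_id_i^2=O(\Lambda/n)$. So pushing the carriers at a round $t<T$ costs
$$O\Big(\frac\Lambda n\cdot\frac{\kappa^2}{D^4}\,e^{r(t-T)}\Big)=O(\kappa\varphi_t/D).$$
All pushes together cost at most $(\xi+o(1))\kappa\varphi_t$, and there are none from round $T+3L$ on.

Holds occur only for $t\ge T$, and only at the bulk's position. By Lemma 2, they cost at most
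$$(1+o(1))\frac{\kappa\Lambda}{\tau^2(H+t-T)^2}. \tag{11}$$

*Step 5: income.* We check (7) in three ranges. All estimates are uniform in $t$.

For $t<J+L$, the bulk's income is at least $\kappa/(8n^2)$. This covers the pushes, since $\varphi_t=O(1/(n^2D^2))$.

For $J+L\le t<T+3L$, all starters with $|j-t|\le L$ exist and are on schedule. By (9), their income is at least
$$e^{-rL}(\lambda-o(1))\kappa\varphi_t=(\lambda-o(1))\kappa\varphi_t.$$
When $t\ge T$, the ratio of (11) to $\kappa\varphi_t$ is $O(\Lambda D^3/n)=O(D^3e^{-D})=o(1)$. Since $\lambda>\xi$, the income covers all costs.

For $t\ge T+3L$, the carriers with $|t-T-i|\le L$ have income at least
$$(\lambda-o(1))\frac{\kappa\Lambda}{\xi\tau^2(H+t-T+L)^2}.$$
This exceeds (11), because $\lambda>\xi$ and $L=o(H)$.

So the paths form a $\theta$-run for all large $n$. The bulk's position tends to $-\infty$, and hence $\rho_\infty$ is at most (10). Let $\xi\uparrow\lambda$. ■

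Theorems 1 and 2 place the transition between $\lambda\theta^*$ and $\theta^*/\lambda$. These coincide as $\eta\to0$. For any prescribed finite horizon, the example can be made finite by merging the bulk with the carriers that have not yet left it.

### 3.4 On-Sample Convergence Time

We now give the states equal masses, as in a training sample. The learner has only finitely many states to spend, but each one can multiply the depth of the remaining states by $1+\Omega(1/\sqrt N)$.

**Theorem 3.** *Consider $N$ states of equal mass.*

*(a) For all $\theta,\varepsilon\in(0,1)$, there are $c>0$, $n_0$ and $N_0$ with the following property. If $n\ge n_0$ and $N\ge N_0$, some learner with relative squared error at most $\theta$ keeps*
$$\rho_t\le\varepsilon\qquad\text{for all }t\le\eta^{-1}\exp\exp(c\sqrt N).$$
*This holds for every $\eta\le4$, even if round $t$ uses an arbitrary rate $\eta_t\in[0,\eta]$ chosen after seeing $h_t$.*

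*(b) If $\theta\le10^{-6}$, every $\theta$-run with fixed rate $\eta\le1$ reaches reward $1/2$ within $\eta^{-1}n^{O(2^N)}$ rounds.*

**Proof.** (a) We may assume $\varepsilon\le\theta$. The learner returns $h=uv$, so that $x_{t+1}=x_t+\tau_tu$ with $0\le\tau_t\le2\eta\le8$. The accuracy condition becomes
$$E(u-f)^2\le\theta Ef^2. \tag{12}$$

Form $Q=\lfloor\varepsilon N/4\rfloor$ disjoint groups, with $\lceil\varepsilon Nk^{-3/2}/12\rceil$ states in group $k$. Their masses $\nu_k$ are nonincreasing and sum to at most $\varepsilon/2$. Put
$$\alpha=\frac{\sqrt\theta}4,\qquad d_k=\ln\frac4{\alpha\sqrt{\nu_k}}.$$
Then $2\le d_k\le C_0+\ln k$, where $C_0$ depends only on $\theta$ and $\varepsilon$.

The run proceeds in stages. At the start of stage $k\ge1$, we maintain two conditions:

- All states outside groups $1,\dots,k$ share a position $-L_k$.
- Group $k$ has a common position in $[-L_k+d_k,\,-L_k/2]$.

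In stage 0, all states outside group 1 use $u=f(b)$, where $b$ is their common position. Group 1, at position $x$, uses $u=f(x)+f(b)$. While $x\le0$, its lead $x-b$ grows at least as fast as $b$, and (12) holds because $\nu_1\le\theta$. Stop when the lead first reaches $d_1$. The lead and the advance of $b$ are then both at most $d_1+4$. For large $n$, it follows that $x$ stays negative and the two conditions hold, with $L_1\ge\ln(n-1)-d_1-4$.

In stage $k$, for $1\le k<Q$, let $F$ be the current value of $f$ on group $k$. Use
$$u=\begin{cases}f(x)&\text{on groups }1,\dots,k,\\ \alpha F&\text{on group }k+1,\\ -\alpha\sqrt{\nu_k}\,F&\text{elsewhere.}\end{cases}$$
End the stage when group $k$ first has a nonnegative position. Until then, states outside groups $1,\dots,k$ trail it by at least $d_k$. They therefore have $f\le4Fe^{-d_k}=\alpha\sqrt{\nu_k}F$, and
$$E(u-f)^2\le\nu_{k+1}\alpha^2F^2+4\alpha^2\nu_kF^2\le\theta\nu_kF^2.$$
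This proves (12).

Group $k$ overshoots zero by at most 2, so it travels a distance $\Delta\in[L_k/2,L_k]$. Hence $L_{k+1}=L_k+\alpha\sqrt{\nu_k}\Delta$ satisfies
$$\big(1+\tfrac12\alpha\sqrt{\nu_k}\big)L_k\le L_{k+1}\le\tfrac54L_k. \tag{13}$$
Group $k+1$ ends at $-L_k+\alpha\Delta\le-L_{k+1}/2$, with a lead of at least $\alpha L_k/2$ over the remaining states. Since $\nu_k\ge\varepsilon k^{-3/2}/12$, (13) gives $L_k\ge c_1k^{1/4}L_1$ for some $c_1(\theta,\varepsilon)>0$. For large $n_0$, this lead exceeds $d_{k+1}$ for every $k$. The two conditions are restored.

Throughout these stages, the ungrouped states remain at or below $-L_1$. So $\rho_t\le\varepsilon/2+e^{-L_1}\le\varepsilon$. If some stage never ends, the reward stays at most $\varepsilon$ forever.

Otherwise, (13) and $\nu_k\ge1/N$ give $L_{Q-1}\ge e^{2c\sqrt N}$ for some $c>0$. In stage $Q-1$, the moving group needs at least $e^{L_{Q-1}/2-1}/(2\eta)$ rounds to advance by one unit. This proves (a).

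(b) We adapt the Łojasiewicz path-length argument for descent methods [1]. Suppose that $\rho_t<1/2$ for all $t<T$, and put $P_t=\eta\sum_{i<t}\|g_i\|$.

For $t<T$, (4) and Markov's inequality show that mass at least $5/6$ has $x_t\ge-\ln n-9\sqrt\theta P_t$. Mass at least $1/3$ has $p_t\le3/4$. Using their intersection,
$$\|g_t\|\ge\ell_t:=\frac{e^{-9\sqrt\theta P_t}}{48n}.$$
If $k/N$ is the multiple of $1/N$ nearest to $\rho_t$, then also
$$\|g_t\|\ge\tfrac12E\min\{p_t,1-p_t\}\ge\tfrac12|\rho_t-k/N|.$$

Split the rounds into at most $N+1$ consecutive blocks according to $k$, and consider a block $[t_1,t_2)$. Since $\rho_{t+1}-\rho_t\le2\|g_t\|$, every $y\in[\rho_t,\rho_{t+1}]$ satisfies $\ell_{t_2}+|y-k/N|\le5\|g_t\|$. By (5), $\eta\|g_t\|\le4(\rho_{t+1}-\rho_t)/\|g_t\|$. Summing over the block,
$$P_{t_2}-P_{t_1}\le20\int_0^1\frac{dy}{\ell_{t_2}+|y-k/N|}\le40\ln(49n)+360\sqrt\theta P_{t_2}.$$
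Thus $P_{t_2}\le2P_{t_1}+80\ln(49n)$, and $P_T=O(2^N\ln n)$. Finally, (5) gives $T\le4/(\eta\ell_T^2)$. ■

So, for small fixed $\theta$ and large fixed $n$, the double logarithm of the worst-case time lies between $\Omega(\sqrt N)$ and $O(N)$. Part (a) also covers the step rule $\eta_t=2E\langle g_t,h_t\rangle/\|h_t\|^2$ of BOPL [8], since this lies in $[0,4]$ when $\theta\le1/4$.

**Corollary 1.** *Fix $\theta,\varepsilon\in(0,1)$, and let $\eta\le1$. For all sufficiently large $n$ and even $m$, there is a sample of $m$ one-step trajectories with rewards $\pm1$ such that:*

1. *Every initial state has an observed best action with margin $\delta=2\sqrt\theta/3$.*
2. *Some learner that fits (2) with relative squared error at most $\theta$ keeps the mean probability of these actions at most $\varepsilon$ for $\exp\exp(\Omega(\sqrt m))$ rounds.*

**Proof.** Put $\beta=\sqrt\theta/3$. Take $N=m/2$ initial states $s$, each with its own terminal states $s^+$ and $s^-$. Action $a^*$ leads to $s^+$. Every other action leads to $s^-$ with probability $\beta$, and to $s^+$ otherwise. The sample contains $(s,s^+)$ with reward $1$ and $(s,s^-)$ with reward $-1$. Then $c(a^*,s^\pm)-c(a,s^\pm)=\beta$, which proves the first claim.

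Formula (2) gives $G_*:=G(s,a^*)=f/(1-\beta(1-p))$, so $0\le G_*-f\le\beta G_*$. When the other actions have equal potentials, their entries share a value $G'$, and $|G'|\le|G|/\sqrt{n-1}$.

Let $u$ be the scalar output constructed in Theorem 3(a) for error $\beta^2$. Return $G'+u$ at $a^*$ and $G'$ at the other actions. The other potentials remain equal, and the position changes by $(\eta/m)u$, as that construction requires. By (12),
$$\|h-G\|\le\big(2\beta+(n-1)^{-1/2}\big)\|G\|\le\sqrt\theta\,\|G\|$$
for large $n$. ■

Thus the bound in [11], which is linear in $m$, does not extend to all learners of any fixed positive relative error.

## 4. COMPARISONS

**The first model alone.** At round 0, the target $g_0(s)$ has the same norm at every state. Its entry at $a^*$ exceeds every other entry by at least that norm. If $h_0$ fails to rank $a^*$ strictly first, then $|e_0|^2\ge|g_0|^2/2$. By (1), this happens on mass at most $2\theta$.

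So acting greedily on the first base model earns at least $1-2\theta$. For $\theta=0.01$, this is 0.98. With small steps and many actions, the full ensemble can end at about $398/n$. This also shows that some restriction on the learning rate is necessary, since one very large step nearly gives the greedy policy.

**The log-likelihood objective.** Suppose that the learner instead fits the gradient $\mathbf 1_{a^*}-\pi$ of $\ln p$, as in the surrogate of [8]. The Hessian of $\ln p$ is at least $-I/2$. The proof of (5) then shows that $E\ln p_t$ gains at least $\eta\lambda(1-\sqrt\theta)(1-\rho_t)^2$ in each round. It can gain at most $\ln n$ in total, so $\rho_t\to1$ for every $\theta<1$. The same accuracy guarantee is therefore enough for boosting under this objective.

## 5. CONCLUSION

For one-step tasks with one rewarded action per state, and in the limit of many actions and small steps, policy boosting tolerates relative squared regression error up to $\ln n(\ln\ln n)^2/n$. With fixed error, its worst-case gain over random guessing is a constant factor, attained asymptotically on countable state spaces. On finite samples, its convergence time can be doubly exponential.

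These are worst-case results over all learners that meet an accuracy guarantee, with actions weighted equally in the regression. We do not claim that a particular tree learner produces such errors. A convergence proof for trees at constant relative error must, however, use more about them than their squared error. Finding such a property, and closing the gap between $\sqrt N$ and $N$ in Theorem 3, remain open.
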